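# On the optimality of least Frobenius norm updating at random points when storage is limited

Claude

*Autonomous unpublished manuscript*

**Abstract:** The least Frobenius norm method of Powell updates a quadratic model of a function of $n$ variables using only $\mathcal O(n^2)$ stored numbers. We ask whether any other updating procedure can find the second derivative matrix of a quadratic function faster, when the new points are drawn at random from a ball with a fixed centre. It is proved that every procedure that retains $o(n^3)$ bits between iterations needs $(1-o(1))\,n^2\log(1/\varepsilon)$ exact function values, in the worst case, to reduce the Frobenius norm of the error by a factor $\varepsilon\le\frac12$. Powell's method with $2n+2$ points, of which $2n+1$ stay fixed, attains this bound, including its constant, with $\mathcal O(n^2\log(n/\varepsilon))$ bits. We also let a procedure retain $M$ bits and choose each point adaptively, subject to a Gaussian displacement whose size is at least $1/K$ times the distance to the origin. If $M$ exceeds a constant multiple of $n^2\log(n/\varepsilon)$, then the least number of values is of magnitude $n^2+n^2\log(1/\varepsilon)/\{\log(2+K)+M/n^3\}$.

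## 1. Introduction

Let $F(x)$, $x\in\mathcal R^n$, be a function whose values can be calculated but whose derivatives cannot. Many algorithms for minimizing $F$ work with a quadratic model $Q$ that interpolates $F$ at $m$ points, one point being replaced by a new point $x^+$ on each iteration. If $m=m^*=\frac12(n+1)(n+2)$, then the model of a quadratic function is exact, but the usual linear algebra occupies $\mathcal O(n^4)$ locations. Powell (2004) takes $m$ to be about $2n$, and lets the new model $Q^+$ minimize $\|\nabla^2Q^+-\nabla^2Q\|$ subject to the new interpolation conditions. (All our matrix norms are Frobenius norms, and vector norms are Euclidean.) The storage is then $\mathcal O(n^2)$, and he proves that, if $F$ is quadratic,

$$\|\nabla^2Q^+-\nabla^2F\|^2=\|\nabla^2Q-\nabla^2F\|^2-\|\nabla^2Q^+-\nabla^2Q\|^2. \tag{1.1}$$

Thus exactness is exchanged for a gradual decrease of the error.

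There is a reason to hope that this exchange is unnecessary. Powell presents his method as the analogue, for function values, of the symmetric Broyden formula for gradients. When gradients are available, however, the symmetric rank one formula needs no more storage, and in exact arithmetic it recovers the second derivative matrix of a quadratic from $n$ steps in general position (Fletcher, 1987). One may therefore look for a derivative-free update with small storage that finishes after $\mathcal O(n^2)$ values at general points, or that is at least substantially faster than Powell's. Other measures of the change to the model are studied by Powell (2013), Zhang (2014) and Xie and Yuan (2023), for example. We give a limit that applies to all such proposals.

Our setting is taken from the numerical experiments of Powell (2004). There the first points are $0$ and $\pm e_j$, $j=1,\dots,n$, where $e_j$ is the $j$-th coordinate vector, and the later points are drawn at random from a ball centred at the origin. Let $Q_1$ be the quadratic with diagonal second derivative matrix that interpolates the first $2n+1$ values. We regard $Q_1$ as known. If $F$ is quadratic, then

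$$F(x)=Q_1(x)+\tfrac12x^TGx,\qquad G\in\mathcal S, \tag{1.2}$$

where $\mathcal S$ is the space of symmetric $n\times n$ matrices with zero diagonal. Its dimension is $d=\frac12n(n-1)$. We scale the initial error so that $\|G\|\le1$. If $Q_1(x)=\|x\|^2$, for instance, then every such $F$ is uniformly convex.

An *$(M,K)$-procedure* has at most $2^M$ states, and it starts in a state that is independent of $G$. On each iteration the state determines a centre $x_c\in\mathcal R^n$ and a radius $\rho>0$, and the new point is

$$x^+=x_c+\rho\,n^{-1/2}z,\qquad\text{where}\quad\|x_c\|\le K\rho, \tag{1.3}$$

and where $z$ is a fresh standard normal vector. The next state is any Borel function of the current state, $x^+$ and the exact value $F(x^+)$. After a prescribed number $N$ of iterations, the state determines an estimate $\widehat G$. All these rules may depend on the iteration number and on a random seed, and there is no limit on the work or the workspace within an iteration.

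The procedure *succeeds* if $\|\widehat G-G\|\le\varepsilon$, where $0<\varepsilon\le\frac12$. We let $N^*=N^*(n,M,K,\varepsilon)$ be the least $N$ such that some $(M,K)$-procedure succeeds with probability at least $\frac23$ for every $G\in\mathcal S$ with $\|G\|\le1$.

The case $K=0$ is equivalent to Powell's sampling from a ball. Indeed, $F-Q_1$ is homogeneous, so a procedure may redraw the length of $x^+$ from any distribution and rescale the function value. Large values of $K$ give the procedure nearly full control of its points.

Our main conclusion is the formula

$$N^*=(1+o(1))\,n^2\log(1/\varepsilon)\qquad\text{if}\quad K=o(1)\quad\text{and}\quad C\,n^2\log(n/\varepsilon)\le M=o(n^3), \tag{1.4}$$

as $n\to\infty$, where $C$ is an absolute constant and logarithms are natural. The upper bound is achieved by least Frobenius norm updating with $m=2n+2$, the first $2n+1$ points being retained. For large $n$, all $K\ge0$ and all $M\ge Cn^2\log(n/\varepsilon)$, we also prove that $N^*$ is within absolute constant factors of

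$$n^2\left\{1+\frac{\log(1/\varepsilon)}{\log(2+K)+M/n^3}\right\}. \tag{1.5}$$

In particular, the exponent $3$ in expression (1.4) cannot be increased. These statements concern the accuracy of the model. They are not bounds on the cost of minimizing $F$, which is the subject of Kerger (2026) and Dorn et al. (2026), for example.

Lower bounds of this kind descend from the work of Raz (2016) on parities. Beame, Oveis Gharan and Yang (2017) and Garg, Raz and Tal (2017) show that learning a quadratic polynomial over the field of two elements from random evaluations requires of order $n^3$ bits or exponentially many values. That alternative is false over the reals, where iteration is possible.

For $d$ real unknowns and linear equations with independent Gaussian coefficients, Sharan, Sidford and Valiant (2019) prove a bound of order $d\log\log(1/\varepsilon)$ with $d^2/4$ bits, in the presence of tiny noise. The closest work to ours is that of OpenAI (2026a), which obtains order $d\log(1/\varepsilon)$ for exact Gaussian equations with $\mathcal O(d^2)$ bits. The explicit bound $2^{-16}d\log_2(1/\varepsilon)$ for $o(d^2)$ bits is given in OpenAI (2026b). Those theorems do not apply to interpolation conditions, whose $d$ coefficients depend on only $n$ random numbers. Indeed, formula (1.5) shows that the critical storage is now of order $d^{3/2}$ instead of $d^2$.

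We take from OpenAI (2026a) the plan of propagating a bound on success probabilities backwards through blocks of iterations, the choice among states being controlled by Hölder's inequality. The expansion of a high moment in several copies of the unknown occurs there and in Sharan et al. (2019). For Gaussian equations that moment is governed by a Gram determinant. Here it is governed by the joint density of many quadratic forms in one random vector, which can be infinite even if the forms are orthonormal. Our main task is to bound this density on average, with almost no loss in the exponent.

Section 2 finds the rate of Powell's method. Section 3 introduces a measure of concentration, and Section 4 treats the joint density. The lower bound of expression (1.4) is proved in Section 5, and formula (1.5) is proved in Section 6. The scope of the results is discussed in Section 7.

## 2. The rate of the least Frobenius norm method

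We write $\langle A,B\rangle=\operatorname{trace}(A^TB)$, and we define

$$\phi(x)=2^{-1/2}\{xx^T-\operatorname{diag}(x_1^2,\dots,x_n^2)\}\in\mathcal S,$$

so that $\langle\phi(x),G\rangle=2^{-1/2}x^TGx$ for $G\in\mathcal S$. By equations (1.2) and (1.3), an iteration is equivalent to choosing $u=n^{1/2}x_c/\rho$ and receiving $z$ and the number

$$y=\langle\phi(u+z),G\rangle,\qquad\|u\|\le Kn^{1/2}. \tag{2.1}$$

We require the standard inequality

$$\mathbb E f^4\le81\,(\mathbb E f^2)^2. \tag{2.2}$$

It holds when $f$ is a polynomial of degree at most two in independent normal variables. It also holds when $f$ is a multilinear polynomial of degree at most two in independent symmetric variables $\zeta_j$ that satisfy $\mathbb E\zeta_j^4\le9(\mathbb E\zeta_j^2)^2$ (O'Donnell, 2014, Chapters 9 and 11).

The calculation of this section is elementary. It is of the kind that is used for the randomized Kaczmarz method (Strohmer and Vershynin, 2009), and the constant $\gamma=2/\{n(n+2)\}$ occurs in the analysis of random curvature measurements by Leventhal and Lewis (2011).

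**Lemma 1:** Let $F$ be quadratic, let $n\ge3$, and let $x^+=\rho n^{-1/2}z$. Let the new interpolation points include $x^+$, $0$, $e_1,\dots,e_n$, and the points $-e_j$, $j\notin J$, where $J$ is a fixed subset of $\{1,\dots,n\}$. Then least Frobenius norm updating gives

$$\mathbb E\,\|\nabla^2Q^+-\nabla^2F\|^2\le\Big[1-\gamma\big\{1-36\rho^{-1}(|J|/n)^{1/2}\big\}\Big]\,\|\nabla^2Q-\nabla^2F\|^2. \tag{2.3}$$

**Proof:** We put $x=x^+$, $\omega=x/\|x\|$, $E=\nabla^2F-\nabla^2Q$ and $E^+=\nabla^2F-\nabla^2Q^+$. Because $F-Q^+$ vanishes at the listed coordinate points and at the origin, its value at $x$ is $\frac12\langle E^+,X\rangle$, where $X=xx^T-\sum_{j\in J}x_je_je_j^T$. This value is zero, so equation (1.1) implies

$$\|E\|^2-\|E^+\|^2=\|E-E^+\|^2\ge\langle E,X\rangle^2/\|X\|^2. \tag{2.4}$$

We have $\|X\|\le\|x\|^2(1+\|\omega_J\|/\|x\|)$, where $\omega_J$ has the components $\omega_j$, $j\in J$. Moreover, $\langle E,X\rangle$ is $x^TEx$ plus an odd function of $x$. By averaging over $\pm x$, we find that the expectation of expression (2.4) is at least

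$$\mathbb E\big[(\omega^TE\omega)^2\,(1-2\|\omega_J\|/\|x\|)\big].$$

Now $\|x\|$ is independent of $\omega$, and $\mathbb E\|x\|^{-1}\le2/\rho$. Inequality (2.2) is inherited by $\omega^TE\omega$ from $z^TEz$, because $\mathbb E\|z\|^8\ge(\mathbb E\|z\|^4)^2$. Hence the Cauchy–Schwarz inequality provides

$$\mathbb E[(\omega^TE\omega)^2\|\omega_J\|]\le9\,(|J|/n)^{1/2}\,\mathbb E(\omega^TE\omega)^2.$$

Finally, $\mathbb E(\omega^TE\omega)^2=\gamma\{\|E\|^2+\frac12(\operatorname{trace}E)^2\}$. These remarks prove the bound (2.3) if the term in braces there is nonnegative. Otherwise it follows from equation (1.1). $\square$

Thus the rate is $\gamma$ for $m=2n+2$ and $J=\emptyset$. It is $(1-o(1))\gamma$ for Powell's choice $m=2n+1$, if $\rho=1$ and all but one of the first points are retained. Next we allow for finite precision.

**Theorem 1:** There is an absolute constant $C$ with the following property for $n\ge3$ and $0<\varepsilon\le\frac12$. Least Frobenius norm updating with $m=2n+2$, the points $0,\pm e_j$ being retained and the model being suitably rounded, is an $(M,0)$-procedure with $M\le Cn^2\log(n/\varepsilon)$. For every $G\in\mathcal S$ with $\|G\|\le1$, it succeeds with probability at least $\frac34$ after at most $(1+C/n)\,n^2\log(1/\varepsilon)$ iterations.

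**Proof:** Every model has the form $Q_1(x)+\frac12x^T\widehat Gx$ with $\widehat G\in\mathcal S$, and initially $\widehat G=0$. The update projects $\widehat G$ orthogonally onto the hyperplane $\{A\in\mathcal S:\langle\phi(z),A\rangle=y\}$, so only $\widehat G$ has to be stored.

In exact arithmetic, let $\xi_i$ be the value of $(\omega^TE\omega)^2/\|E\|^2$ on the $i$-th iteration, or $\gamma$ if $E=0$. Given the past, it has mean $\gamma$ and variance at most $81\gamma^2$. Inequality (2.4) bounds the final value of $\|E\|^2$ by $\exp(-\sum\xi_i)$. By Chebyshev's inequality, $\sum\xi_i\ge\gamma(N-18N^{1/2})$ with probability at least $\frac34$. Therefore some $N=(1+\mathcal O(1/n))\,n^2\log(1/\varepsilon)$ gives $\|E\|\le(1-1/n)\varepsilon$ with this probability.

We round the elements of $\widehat G$ to multiples of $\varepsilon/(n^2N)$ after each iteration. Projections do not increase distances, so the rounded and exact sequences differ by at most $\varepsilon/n$. All the elements stay in $[-3,3]$, so each of them needs $\mathcal O(\log(n/\varepsilon))$ bits. $\square$

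## 3. A measure of concentration

We fix $\eta\le\frac1{10}$, the reciprocal of a positive integer, and we let $\theta$ be any number in $(0,\frac12]$. Sections 3 to 5 employ the parameters

$$a=(1-\theta)d,\quad k=\lceil\eta d\rceil,\quad r=\lfloor\eta^4n/50\rfloor,\quad q=2\lfloor\eta r/2\rfloor,\quad p=q/\eta,\quad\nu=5nr. \tag{3.1}$$

Here $k$ is going to be the length of a block of iterations, $q+1$ the order of a moment, and $r$ a bound on rank. We assume that $n$ exceeds a threshold that depends only on $\eta$. The definitions imply

$$q\le\eta r,\qquad2pq\le\nu\le\tfrac14\eta^3k,\qquad kq=(1+o(1))\,\eta^6n^3/100. \tag{3.2}$$

For a Borel function $f:\mathcal S\to[0,1]$, we define

$$[f]=\sup_{Z\in\mathcal S,\ \lambda>0}\ \lambda^{a/2}\int_{\mathcal S}f(G)\exp\big(-\tfrac12a\lambda\|G-Z\|^2\big)\,dG. \tag{3.3}$$

The supremum is unchanged if $Z$ may be any symmetric matrix, because a nonzero diagonal only increases $\|G-Z\|$. We let $v_j$ be the volume of the unit ball of $\mathcal R^j$. If $\mathbf A=(A_j)$ is a list of matrices and $P$ is a symmetric matrix of matching order, we write $P\{\mathbf A\}=\sum_{j,l}P_{jl}\langle A_j,A_l\rangle$.

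**Lemma 2:** (i) The integral of $f$ over the unit ball of $\mathcal S$ is at most $e^{a/2}[f]$.

(ii) If $f$ vanishes outside a ball of radius $R$, then $[f]\le\theta^{-1}v_d\,e^{-a/2}R^{\theta d}$.

(iii) If $P$ is positive definite of order $q+1$, and $\mathbf Z$ is a list of $q+1$ symmetric matrices, then

$$\int_{\mathcal S^{q+1}}\exp\big(-\tfrac12a\,P\{\mathbf G-\mathbf Z\}\big)\prod_{j=0}^qf(G_j)\,d\mathbf G\le(\det P)^{-a/2}[f]^{q+1}. \tag{3.4}$$

**Proof:** For (i) we set $Z=0$ and $\lambda=1$ in the definition.

For (ii) we use $\lambda^{a/2}\exp(-\frac12a\lambda s^2)\le e^{-a/2}s^{-a}$, $s>0$. The integral of $\|G-Z\|^{-a}$ over a ball of radius $R$ is greatest when the centre is $Z$, and then it is $v_d\,d\,R^{d-a}/(d-a)$.

For (iii), a triangular factorization of $P$ gives

$$P\{\mathbf G-\mathbf Z\}=\sum_j\lambda_j\|G_j-Y_j\|^2, \tag{3.5}$$

where $Y_j$ is a symmetric matrix that depends only on $\mathbf Z$ and $G_0,\dots,G_{j-1}$. The pivots satisfy $0<\lambda_j\le P_{jj}$ and $\prod\lambda_j=\det P$. We integrate over $G_q,G_{q-1},\dots,G_0$ in turn, each integral being at most $\lambda_j^{-a/2}[f]$. $\square$

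We need a similar bound for sums over matrices of low rank. Let $\mathcal L$ be a maximal set of symmetric $n\times n$ matrices of rank at most $r$ whose mutual distances are at least $\eta$. Every symmetric matrix of rank at most $r$ is within distance $\eta$ of an element of $\mathcal L$.

**Lemma 3:** If $S$ is a symmetric $p\times p$ matrix whose eigenvalues are in $(0,1]$, then

$$\sum_{\mathbf L\in\mathcal L^p}\exp\big(-\tfrac12k\eta\,S\{\mathbf L\}\big)\le100^{\nu p}(\det S)^{-\nu/2}. \tag{3.6}$$

**Proof:** Lemma 3.1 of Candès and Plan (2011) states that, for $0<\sigma\le1$, the $n\times n$ matrices of unit norm and of rank at most $2r$ have a $\sigma$-net of at most $(9/\sigma)^{2r(2n+1)}$ elements.

Consider the elements of $\mathcal L$ in any ball of radius $R\ge\eta$. Their differences from one of them have rank at most $2r$ and norm at most $2R$. We round the norm of each difference down to a multiple of $\eta/5$, and we round its direction to the net with $\sigma=\eta/(10R)$. The total change is at most $2\eta/5$, so distinct elements remain distinct. Hence their number is at most

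$$(1+10R/\eta)(90R/\eta)^{2r(2n+1)}\le(90R/\eta)^\nu.$$

Let $0<\lambda\le1$ and let $Z$ be any symmetric matrix. We divide $\mathcal L$ into shells about $Z$ of width $\eta\lambda^{-1/2}$. Because $k\eta^3\ge4\nu$, we find

$$\sum_{L\in\mathcal L}\exp\big(-\tfrac12k\eta\lambda\|L-Z\|^2\big)\le\sum_{j\ge1}(90j\lambda^{-1/2})^\nu e^{-2\nu(j-1)^2}\le100^\nu\lambda^{-\nu/2}.$$

The lemma follows by writing $S\{\mathbf L\}$ in the form (3.5), whose pivots are now at most one, and summing over $L_p,\dots,L_1$ in turn. $\square$

## 4. Quadratics that agree at a random point

Let $\mathbf G=(G_0,\dots,G_q)\in\mathcal S^{q+1}$. We ask how likely it is that the $q+1$ quadratic forms take nearly the same value at a random point. Let $e\in\mathcal R^{q+1}$ be the vector of ones, and let the $q$ columns of $U$ be an orthonormal basis of the vectors that are orthogonal to $e$. For $t\in\mathcal R^q$ we put $G(t)=\sum_j(Ut)_jG_j$.

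Let $D(A)$ be the distance from a symmetric matrix $A$ to the symmetric matrices of rank at most $r$. We define

$$\mathcal T=\{t\in\mathcal R^q:D(G(t))\le1\},\qquad V(\mathbf G)=\operatorname{vol}(\mathcal T)/v_q\in(0,\infty]. \tag{4.1}$$

If $D$ were replaced by the norm, then $\mathcal T$ would be an ellipsoid and $V^{-2}$ a Gram determinant. In our case $\mathcal T$ need not be convex or bounded. Let $\kappa_h$ be the normal density on $\mathcal R$ with mean zero and variance $h^2$.

**Lemma 4:** For every $u\in\mathcal R^n$ and $h>0$,

$$\mathbb E_z\int_{\mathcal R}\prod_{j=0}^q\kappa_h\big(y-\langle\phi(u+z),G_j\rangle\big)\,dy\le(2\pi)^{-q/2}e^{2\eta q}\,V(\mathbf G). \tag{4.2}$$

**Proof:** For $w\in\mathcal R^{q+1}$ we have the identity

$$\int\prod_j\kappa_h(y-w_j)\,dy=\frac{\exp(-\|U^Tw\|^2/(2h^2))}{(q+1)^{1/2}(2\pi h^2)^{q/2}}=\frac{(2\pi)^{-q}}{(q+1)^{1/2}}\int_{\mathcal R^q}e^{\,\mathrm i\,t^TU^Tw-h^2\|t\|^2/2}\,dt.$$

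Hence the left hand side of (4.2) is at most

$$(2\pi)^{-q}\int_{\mathcal R^q}\big|\mathbb E_z\exp\big(\mathrm i\langle\phi(u+z),G(t)\rangle\big)\big|\,dt. \tag{4.3}$$

If $\zeta$ is standard normal and $s,c$ are real, then

$$\mathbb Ee^{\mathrm is(c+\zeta)^2}=(1-2\mathrm is)^{-1/2}\exp\{\mathrm isc^2/(1-2\mathrm is)\},$$

which has modulus at most $(1+4s^2)^{-1/4}$. Therefore the integrand of expression (4.3) is at most $\prod_j(1+2\lambda_j^2)^{-1/4}$, where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $G(t)$ in order of decreasing modulus.

We abbreviate $D(G(t))$ to $D$, so $D^2=\sum_{j>r}\lambda_j^2$, and we claim

$$\prod_j(1+2\lambda_j^2)\ge(1+2D^2/r)^r. \tag{4.4}$$

If $\lambda_r^2\ge D^2/r$, then the first $r$ factors are sufficient. Otherwise, concavity gives $\log(1+2\lambda_j^2)\ge(r\lambda_j^2/D^2)\log(1+2D^2/r)$ for every $j>r$, and we sum over these $j$.

Because $D(G(t))$ is positively homogeneous in $t$, the volume of $\{t:D(G(t))\le s\}$ is $V(\mathbf G)$ times that of $\{t:\|t\|\le s\}$ for every $s>0$. It follows that the integral in (4.3) is at most $V(\mathbf G)$ times

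$$\int_{\mathcal R^q}\Big(1+\frac{2\|t\|^2}r\Big)^{-r/4}dt=\Big(\frac{\pi r}2\Big)^{q/2}\,\frac{\Gamma(r/4-q/2)}{\Gamma(r/4)}\le\Big(\frac{2\pi}{1-2q/r}\Big)^{q/2},$$

where the last step uses that $q/2$ is an integer. The condition $q/r\le\eta\le\frac1{10}$ completes the proof. $\square$

The next lemma is the main step of the paper. It shows that $V(\mathbf G)$ is on average not much greater than one on the exponential scale. The idea is that a large volume is witnessed by only $p=q/\eta$ points of $\mathcal T$, and hence by $p$ matrices of low rank, which are few enough to be summed over. We employ the matrix $W=I-q(q+1)^{-2}ee^T$ of order $q+1$. It is positive definite and has the properties

$$W\{\mathbf G\}=\sum_j\|G_j\|^2-q\|\overline G\|^2,\qquad WU=U,\qquad\det W=(q+1)^{-1}, \tag{4.5}$$

where $\overline G$ is the mean of $G_0,\dots,G_q$.

**Lemma 5:** Every Borel function $f:\mathcal S\to[0,1]$ satisfies

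$$\int_{\mathcal S^{q+1}}V(\mathbf G)^k\exp\big(-\tfrac12a\,W\{\mathbf G\}\big)\prod_{j=0}^qf(G_j)\,d\mathbf G\le e^{4\eta kq}\,[f]^{q+1}. \tag{4.6}$$

**Proof:** We begin by bounding $V^k$ by an integral. Let $t_1,\dots,t_p$ be independent and uniform on a bounded Borel subset $\mathcal T'$ of $\mathcal T$ that has volume $v_qV'>0$. Let $T$ be the $q\times p$ matrix with these columns, and put $\Sigma=\mathbb E\,t_1t_1^T$.

A linear map of determinant one makes $\Sigma$ a multiple of $I$. Among sets of given volume, the mean of $\|t\|^2$ is least for a ball centred at the origin. Hence $\det\Sigma\ge V'^2(q+2)^{-q}$. The Cauchy–Binet formula now gives

$$\mathbb E\det(\eta TT^T)=\eta^q\frac{p!}{(p-q)!}\det\Sigma\ge\Big\{\frac{(1-\eta)q}{q+2}\Big\}^qV'^2\ge e^{-2\eta q}\,V'^2.$$

We put $b=k-p$, which is at least two, and we apply Jensen's inequality to the power $b/2$. After multiplying by $(v_qV')^p$ and letting $\mathcal T'$ increase to $\mathcal T$, we obtain

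$$V(\mathbf G)^k\le v_q^{-p}\,e^{\eta kq}\int_{\mathcal T^p}\det(\eta TT^T)^{b/2}\,dT. \tag{4.7}$$

Next we remove the dependence of the range of integration on $\mathbf G$. If $T\in\mathcal T^p$, then there is $\mathbf L\in\mathcal L^p$ with $\|G(t_i)-L_i\|\le1+\eta$ for all $i$. Since $\eta p=q$, the indicator function of $\mathcal T^p$ is at most

$$e^{kq(1+\eta)^2/2}\sum_{\mathbf L\in\mathcal L^p}\exp\Big(-\tfrac12k\eta\sum_{i=1}^p\|G(t_i)-L_i\|^2\Big). \tag{4.8}$$

We substitute expressions (4.7) and (4.8) into the left hand side of (4.6). All terms are nonnegative, so we may integrate over $\mathbf G$ first, then sum over $\mathbf L$, and finally integrate over all $T\in\mathcal R^{q\times p}$.

Let $\beta=k\eta/a$. By completing the square in each matrix element separately, and by using $WU=U$, we find

$$W\{\mathbf G\}+\beta\sum_i\|G(t_i)-L_i\|^2=P\{\mathbf G-\mathbf Z\}+\beta\,S\{\mathbf L\},$$

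where $P=W+\beta\,UTT^TU^T$, where $S=(I+\beta T^TT)^{-1}$, and where each $Z_j$ is a linear combination of $L_1,\dots,L_p$. Putting $\Delta=\det(I+\beta TT^T)$, we have $\det P=\Delta/(q+1)$ and $\det S=1/\Delta$. Thus Lemmas 2(iii) and 3 bound the left hand side of (4.6) by

$$[f]^{q+1}\,v_q^{-p}\,(q+1)^{a/2}\,100^{\nu p}\,e^{\eta kq+kq(1+\eta)^2/2}\int\det(\eta TT^T)^{b/2}\,\Delta^{-(a-\nu)/2}\,dT. \tag{4.9}$$

It remains to estimate the last integral. Let $a'=a-\nu-2pq$. Conditions (3.1) and (3.2) with $a\ge d/2$ imply $a/a'\le\exp(2\eta^4)$, $b/a'\le2.1\eta$ and $p=o(k)$. Therefore, for every $\xi\ge0$, elementary calculus gives

$$\xi^b\Big(1+\frac{k\xi}a\Big)^{-a'}\le\Big(\frac{ab}{a'k}\Big)^b\Big(1-\frac b{a'}\Big)^{a'-b}\le\exp\Big(2\eta^4b-b+\frac{b^2}{a'}\Big)\le e^{-(1-3\eta)k}.$$

By letting $\xi$ run through the eigenvalues of $\eta TT^T$, we deduce

$$\det(\eta TT^T)^{b/2}\,\Delta^{-a'/2}\le e^{-(1-3\eta)kq/2}.$$

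The remaining factor of the integrand is $\Delta^{-pq}$. Its integral is at most $(\pi\beta^{-1/2})^{pq}$, because $\Delta\ge1+\beta T_{ji}^2$ for each of the $pq$ elements of $T$.

We now collect the terms. Since $\beta\ge\eta^2$, the logarithm of $v_q^{-p}(q+1)^{a/2}(\pi\beta^{-1/2})^{pq}$ is $\mathcal O(n^2\log n)$ for fixed $\eta$, which is $o(kq)$. Moreover, $\nu p\log100\le1.2\eta^2kq$. Hence expression (4.9) is at most $[f]^{q+1}$ times the exponential of

$$kq\big\{\eta+\tfrac12(1+\eta)^2-\tfrac12(1-3\eta)+1.2\eta^2+o(1)\big\}=kq\{3.5\eta+1.7\eta^2+o(1)\},$$

which is at most $4\eta kq$ for large $n$. $\square$

## 5. The lower bound on the number of function values

We consider a deterministic $(M,K)$-procedure. Its rules are defined for all real data, so it can be run for any $G\in\mathcal S$. The *success function* of a state at a given iteration is the probability of eventual success, regarded as a function of $G$, when the procedure is restarted from that state at that iteration.

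**Lemma 6:** Let $f$ be the success function of a state, and let $f_s$ be the success functions of the states $s$ that are $k$ iterations later. If $[f_s]\le\Lambda$ for all $s$, then

$$[f]\le2^{M/q}\,e^{6\eta k}\,(1-\theta)^{-k/2}\,(1+K^2)^k\,\Lambda. \tag{5.1}$$

**Proof:** It is sufficient to bound the term of the supremum (3.3) that has $Z=0$ and $\lambda=1$. Indeed, after the substitution $G=Z+\lambda^{-1/2}G'$, the value (2.1) for $G$ can be calculated from the state, $z$ and the corresponding value for $G'$. We obtain another procedure of the same kind, and the substitution multiplies both the term in question and every $[f_s]$ by $\lambda^{(d-a)/2}$. The argument below uses only the transitions of the procedure and the bounds on $[f_s]$.

In this proof $z=(z_1,\dots,z_k)$ and $y=(y_1,\dots,y_k)$ denote the data of the whole block, and $s(z,y)$ is the state that is reached. The vector $u_i$ of the $i$-th iteration depends only on the pairs $(z_l,y_l)$, $l<i$, and it has finitely many possible values. Therefore, for almost every $z$, the matrices $\phi_i=\phi(u_i+z_i)$, $i=1,\dots,k$, are linearly independent for all $y$. This is because, for fixed $u_1,\dots,u_k$, their Gram determinant is a polynomial in $z$, which is not identically zero since $k\le d$ and the range of $\phi$ spans $\mathcal S$.

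Let $\chi_i$ be the distance from $\phi_i$ to the span of $\phi_1,\dots,\phi_{i-1}$. Let $\mu_{z,y}$ be $(\chi_1\cdots\chi_k)^{-1}$ times Lebesgue measure on the affine space

$$\mathcal A(z,y)=\{G\in\mathcal S:\langle\phi_i,G\rangle=y_i,\ i=1,\dots,k\},$$

which is the set of matrices that produce the data $y$. By applying Fubini's theorem to one equation at a time, we find, for almost every $z$, the decomposition

$$dG=\int_{\mathcal R^k}\mu_{z,y}(dG)\,dy. \tag{5.2}$$

Hence the number that has to be bounded is

$$\mathcal I=\int f(G)\,e^{-a\|G\|^2/2}\,dG=\mathbb E_z\int g_{s(z,y)}(z,y)\,dy,$$

where

$$g_s(z,y)=\int f_s(G)\,e^{-a\|G\|^2/2}\,\mu_{z,y}(dG).$$

Let $\psi(z,y)$ be the least value of $\|G\|^2$ on $\mathcal A(z,y)$. Hölder's inequality gives

$$\mathcal I^{\,q+1}\le\Big\{\sum_s\mathbb E_z\int g_s^{\,q+1}e^{aq\psi/2}\,dy\Big\}\,\Big\{\mathbb E_z\int e^{-a\psi/2}\,dy\Big\}^q. \tag{5.3}$$

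We treat the second factor first. Successive orthogonalization shows that $\psi=\sum_i(y_i-\hat y_i)^2/\chi_i^2$, where $\hat y_i$ is the scalar product of $\phi_i$ with the least norm solution of the first $i-1$ equations. Thus the integral over $y_k$ contributes the factor $(2\pi/a)^{1/2}\chi_k$. Further, $\chi_k\le\|\phi_k\|$, and, for a single standard normal vector $\zeta$ and $\|u\|^2\le K^2n$, we have

$$\mathbb E\|\phi(u+\zeta)\|^2=\tfrac12\sum_{j\ne l}\{1+(e_j^Tu)^2\}\{1+(e_l^Tu)^2\}\le\tfrac12\Big(1-\frac1n\Big)(n+\|u\|^2)^2\le d\,(1+K^2)^2.$$

By integrating over $y_k,z_k,y_{k-1},z_{k-1},\dots$ in turn, we obtain

$$\mathbb E_z\int e^{-a\psi/2}\,dy\le(2\pi d/a)^{k/2}(1+K^2)^k. \tag{5.4}$$

For the first factor we establish the following inequality between measures on $\mathcal S^{q+1}$:

$$\mathbb E_z\int\mu_{z,y}^{\otimes(q+1)}(d\mathbf G)\,dy\le\big\{(2\pi)^{-q/2}e^{2\eta q}\,V(\mathbf G)\big\}^k\,d\mathbf G. \tag{5.5}$$

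Let $\Psi\ge0$ be continuous with compact support. For fixed $(z,y)$ with independent $\phi_i$, its integral with respect to $\mu_{z,y}^{\otimes(q+1)}$ is the limit as $h\to0$ of

$$\int\Psi(\mathbf G)\prod_{i=1}^k\prod_{j=0}^q\kappa_h\big(y_i-\langle\phi_i,G_j\rangle\big)\,d\mathbf G.$$

We apply Fatou's lemma. Then, for fixed $\mathbf G$ and $h$, we integrate over the pairs $(y_i,z_i)$ in reverse order. Each step is bounded by Lemma 4, which holds uniformly in $u_i$. Thus (5.5) is true when tested against $\Psi$, and so it is true on open sets. The right hand measure is finite on bounded sets, by Lemmas 2(ii) and 5 applied to the indicator function of a ball. It is therefore outer regular, which extends (5.5) to all Borel sets.

We write $g_s^{\,q+1}$ as an integral over $\mathbf G\in\mathcal A(z,y)^{q+1}$. The mean $\overline G$ is in $\mathcal A(z,y)$ too, so $\psi\le\|\overline G\|^2$, and equation (4.5) gives $\sum_j\|G_j\|^2-q\psi\ge W\{\mathbf G\}$. Hence inequality (5.5) and Lemma 5 imply

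$$\mathbb E_z\int g_s^{\,q+1}e^{aq\psi/2}\,dy\le(2\pi)^{-kq/2}\,e^{6\eta kq}\,\Lambda^{q+1}. \tag{5.6}$$

When the bounds (5.4) and (5.6) are substituted into (5.3), the powers of $2\pi$ cancel. There are at most $2^M$ states and $d/a=(1-\theta)^{-1}$, so the required result follows by taking the $(q+1)$-th root. $\square$

Let $\Pi$ be the probability of success of an $(M,K)$-procedure with $N$ iterations, when $G$ is uniform on the unit ball of $\mathcal S$. By conditioning on the seed, we may assume that the procedure is deterministic. We append fewer than $\eta d$ idle iterations, so that the total is a multiple of $k$.

Every final success function vanishes outside a ball of radius $\varepsilon$. We apply Lemma 2(ii) at the end, Lemma 6 to each block, and Lemma 2(i) at the beginning. Because expression (3.2) gives $(\log2)/(kq)\le70\eta^{-6}n^{-3}$ for large $n$, the result is

$$\log(\theta\,\Pi)\le-\theta d\log\frac1\varepsilon+(N+\eta d)\Big\{\frac12\log\frac1{1-\theta}+6\eta+\log(1+K^2)+\frac{70M}{\eta^6n^3}\Big\}. \tag{5.7}$$

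It holds for all $M$, $K$, $N$, $\varepsilon$ and $\theta\in(0,\frac12]$, when $n$ exceeds a threshold that depends only on $\eta$.

**Theorem 2:** For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $M\le cn^3$, $K\le c$ and $0<\varepsilon\le\frac12$, and let $G$ be uniform on the unit ball of $\mathcal S$. Then every $(M,K)$-procedure with

$$N\le(1-\delta)\,n(n-1)\log(1/\varepsilon)$$

iterations succeeds with probability at most $(4/\delta)\,\varepsilon^{\delta^2d/16}$.

**Proof:** We pick $\theta=\delta/4$, then $\eta\le\theta^2/12$, and then $c$ such that $c^2+70c\eta^{-6}\le\frac12\theta^2$. Since $-\log(1-\theta)\le\theta+\theta^2$, the term in braces in (5.7) is at most $\frac12\theta(1+3\theta)$. Moreover, $2\log(1/\varepsilon)\ge1$ implies

$$N+\eta d\le2d\,(1-4\theta+\eta)\log(1/\varepsilon).$$

Because $(1-4\theta+\eta)(1+3\theta)\le1-\theta$, inequality (5.7) gives $\log(\theta\,\Pi)\le-\theta^2d\log(1/\varepsilon)$, as required. $\square$

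The probability in Theorem 2 tends to zero as $n\to\infty$, uniformly in $\varepsilon$. Therefore Theorems 1 and 2 establish formula (1.4).

## 6. More storage and moving centres

There are two ways of escaping from Theorem 2. A procedure may remember of order $n^2$ points to a few digits, or it may choose centres so distant that the displacements hardly matter. The gains from both are predicted by inequality (5.7), apart from constant factors.

**Theorem 3:** There are positive absolute constants $c_1$, $C_1$ and $n_1$ such that, if $n\ge n_1$, $0<\varepsilon\le\frac12$, $K\ge0$ and $M\ge C_1n^2\log(n/\varepsilon)$, then

$$c_1n^2\Big\{1+\frac{\log(1/\varepsilon)}B\Big\}\le N^*\le C_1n^2\Big\{1+\frac{\log(1/\varepsilon)}B\Big\},\qquad B=\log(2+K)+\frac M{n^3}. \tag{6.1}$$

The lower bound does not require the condition on $M$.

**Proof:** First we show $N^*>d/2$ for large $n$. Suppose $N\le d/2$, and let $G$ be normal on $\mathcal S$ with mean zero and covariance $(0.9/d)I$. Then $\|G\|\le1$ holds with probability that tends to one. By the decomposition (5.2), with $N$ in place of $k$, the distribution of $G$ given all the data is normal on an affine space of dimension $d-N$, with variance $0.9/d$ in every direction. A ball of radius $\frac12$ has greatest probability when it is centred at the mean. That probability tends to zero, because $0.9(d-N)/d\ge0.45>\frac14$. Hence the success probability cannot be at least $\frac23$ throughout the unit ball.

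Next we set $\theta=\frac12$, $\eta=\frac1{10}$ and $\Pi\ge\frac23$ in (5.7). The term in braces is at most a constant multiple of $B$, so $N^*+d/10$ is at least a constant multiple of $d\log(1/\varepsilon)/B$. Together with $N^*>d/2$, this proves the lower bound.

Theorem 1 provides the upper bound if $B$ is at most any fixed constant. Otherwise one of the two terms of $B$ is large and is at least $\frac12B$, and we give a procedure for each case.

Both procedures work in sweeps of $\mathcal O(n^2)$ iterations, starting from $\widehat G=0$. During a sweep $\widehat G$ is fixed, so the data provide the residuals $\langle\phi(u+z),E\rangle$, where $E=G-\widehat G$. At the end of the sweep an estimate $\widehat E\in\mathcal S$ is formed. Then $\widehat G+\widehat E$ is projected onto the unit ball, and its elements are rounded towards zero to multiples of $\tau=\varepsilon/(12n)$. Suppose that each sweep gives

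$$\big(\mathbb E\|\widehat E-E\|^2\big)^{1/2}\le\alpha\|E\|+n\tau,\qquad\text{where }\alpha\le\tfrac13. \tag{6.2}$$

After $j$ sweeps the root mean square error is at most $\alpha^j+3n\tau$. It is at most $\varepsilon/2$ if $j\ge j_0=\lceil\log(4/\varepsilon)/\log(1/\alpha)\rceil$, and then the probability of success is at least $\frac34$.

*The case when $K$ is large.* We assume $K\ge10$. A sweep employs $u=K(n/2)^{1/2}(e_i+e_j)$ once for each pair $i<j$, and it estimates $E_{ij}$ by $(u+z)^TE(u+z)/(K^2n)$. The mean square error of this estimate is

$$\frac{4\|Eu\|^2+2\|E\|^2}{K^4n^2}\le\frac{4K^2n\,(\|Ee_i\|^2+\|Ee_j\|^2)+2\|E\|^2}{K^4n^2}.$$

The sum over all ordered pairs $i\ne j$ is at most $10\|E\|^2/K^2$. Each estimate is truncated to $[-2,2]$, which does not increase its error, and is stored to accuracy $\tau$. Thus condition (6.2) holds with $\alpha=K^{-1/2}$, the storage is $\mathcal O(n^2\log(n/\varepsilon))$ bits, and the number $j_0d$ of iterations is as required.

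*The case when $M/n^3$ is large.* A sweep has $\ell=C_2d$ iterations with $u=0$, where $C_2$ is a large integer constant. It stores each residual to accuracy $\tau$. It also stores the vector $\tilde z$ that is obtained by rounding the components of $z$ to the nearest multiples of a number $h\le\frac1{16}$. We call the sweep *good* if

$$\sum_{i=1}^\ell\|\tilde z_i\|^2\le8\ell n\qquad\text{and}\qquad\sum_{i=1}^\ell\langle\phi(\tilde z_i),A\rangle^2\ge\tfrac14\ell\|A\|^2\quad\text{for all }A\in\mathcal S. \tag{6.3}$$

Storing stops as soon as the first condition fails, and a sweep that is not good leaves $\widehat G$ unchanged.

The components of $\tilde z$ are independent and symmetric, and they differ from those of $z$ by at most $\frac1{32}$. Hence the first condition of (6.3) has probability at least $\frac34$, by Markov's inequality. Further, $\mathbb E\langle\phi(\tilde z),A\rangle^2\ge\frac12\|A\|^2$, and inequality (2.2) applies to $\langle\phi(\tilde z),A\rangle$. Under this fourth moment condition, Theorem 3.1 of Oliveira (2013) states that, with probability at least $\frac34$, the sample mean of $\langle\phi(\tilde z_i),A\rangle^2$ is at least $1-63\{(d+2\log8)/\ell\}^{1/2}$ times its expectation, simultaneously for all $A$. Therefore we can fix $C_2$ so that a sweep is good with probability at least $\frac12$.

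On a good sweep, $\widehat E$ is the least squares fit of the numbers $\langle\phi(\tilde z_i),\widehat E\rangle$ to the stored residuals. Thus $\|\widehat E-E\|$ is at most $2\ell^{-1/2}$ times the norm of the vector of discrepancies between those residuals and $\langle\phi(\tilde z_i),E\rangle$. By symmetry, the elements of $\phi(z)-\phi(\tilde z)$ above the diagonal are uncorrelated. Rounding changes a product of two distinct components by at most $2h^2$ in mean square, so

$$\mathbb E\langle\phi(z)-\phi(\tilde z),E\rangle^2\le2h^2\|E\|^2.$$

Conditioning on a good sweep at most doubles this expectation. Hence the conditional root mean square of $\|\widehat E-E\|$ is at most $4h\|E\|+2\tau$, which gives (6.2) with $\alpha=h^{1/2}$.

Whether a sweep is good depends only on its own points. By Markov's inequality, $24j_0$ sweeps include at least $j_0$ good ones with probability at least $\frac{11}{12}$. The probability of success is therefore at least $\frac{11}{12}\cdot\frac34>\frac23$.

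Finally, a comparison of volumes shows that the first condition of (6.3) admits at most $(C_3/h)^{\ell n}$ lists of rounded points, where $C_3$ is a constant. The storage is thus at most $C_4n^3\log(1/h)+\mathcal O(n^2\log(n/\varepsilon))$ bits for a constant $C_4$. The choice $\log(1/h)=M/(2C_4n^3)$ completes the proof. $\square$

## 7. Discussion

Powell (2004) lists the value of $m$ and the choice of the point to be dismissed among his outstanding questions. Theorem 2 limits what can be gained from either of them, or from changing the norm, when the points are random and the aim is an accurate second derivative matrix. Suppose that a method keeps its model, $m$ points and their function values in words of $w$ bits. Any matrices that can be recalculated from these data need not be counted, so the storage is $\mathcal O(\{n^2+mn\}w)$. If this is $o(n^3)$, then no such method improves on the leading term of Theorem 1. In this sense there is no derivative-free counterpart of the termination property of the symmetric rank one formula.

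The restrictions of the analysis should be kept in mind. Storage is measured in bits, because unrestricted real numbers could encode all the data. Some randomness in the points is essential, because the values at $e_i+e_j$, $i<j$, determine $G$ directly. Theorem 3 describes the transition to that case, a count of $\mathcal O(n^2)$ with $M=\mathcal O(n^3)$ and small $\varepsilon$ being possible only if $K$ is at least a positive power of $1/\varepsilon$.

Two questions remain open. We have found the leading constant only when $K$ and $M/n^3$ tend to zero. Further, the upper bounds of Section 2 retain the initial coordinate points, and we have not found the rate of the rules in Powell's experiments that eventually replace every point, although the lower bound applies to them.

Powell observed that his algorithm can solve a minimization problem with fewer than $m^*$ function values, and he suggested that accurate solutions may not need accurate models. Our results show what an accurate model would cost. At random points about a fixed centre and with $o(n^3)$ bits, each decimal digit of accuracy in the second derivative matrix requires asymptotically $2m^*\log10\approx4.6\,m^*$ function values in the worst case, whatever updating formula is used.

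## References

P. Beame, S. Oveis Gharan and X. Yang (2017), "Time-space tradeoffs for learning from small test spaces: learning low degree polynomial functions", arXiv:1708.02640.

E.J. Candès and Y. Plan (2011), "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements", *IEEE Trans. Inform. Theory*, Vol. 57, pp. 2342–2359.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov (2026), "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems", arXiv:2610.00345.

R. Fletcher (1987), *Practical Methods of Optimization*, John Wiley & Sons (Chichester).

S. Garg, R. Raz and A. Tal (2017), "Extractor-based time-space lower bounds for learning", arXiv:1708.02639.

P. Kerger (2026), "Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values", arXiv:2607.13335.

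D. Leventhal and A.S. Lewis (2011), "Randomized Hessian estimation and directional search", *Optimization*, Vol. 60, pp. 329–345.

R. O'Donnell (2014), *Analysis of Boolean Functions*, Cambridge University Press (Cambridge).

R.I. Oliveira (2013), "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties", arXiv:1312.2903.

OpenAI (2026a), "Memory and precision in noiseless Gaussian regression", preprint, github.com/openai/math.

OpenAI (2026b), "Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression", preprint, github.com/openai/math.

M.J.D. Powell (2004), "Least Frobenius norm updating of quadratic models that satisfy interpolation conditions", *Math. Programming*, Vol. 100, pp. 183–215 (Report DAMTP 2002/NA08).

M.J.D. Powell (2013), "Beyond symmetric Broyden for updating quadratic models in minimization without derivatives", *Math. Programming*, Vol. 138, pp. 475–500.

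R. Raz (2016), "Fast learning requires good memory: a time-space lower bound for parity learning", arXiv:1602.05161.

V. Sharan, A. Sidford and G. Valiant (2019), "Memory-sample tradeoffs for linear regression with small error", arXiv:1904.08544.

T. Strohmer and R. Vershynin (2009), "A randomized Kaczmarz algorithm with exponential convergence", *J. Fourier Anal. Appl.*, Vol. 15, pp. 262–278.

P. Xie and Y. Yuan (2023), "Least $H^2$ norm updating quadratic interpolation model function for derivative-free trust-region algorithms", arXiv:2302.12017.

Z. Zhang (2014), "Sobolev seminorm of quadratic functions with applications to derivative-free optimization", *Math. Programming*, Vol. 146, pp. 77–96.
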